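# Minimax Risk and Piecewise Linear Estimation on Convex Sets

Claude

*Autonomous unpublished manuscript*

Let the mean of a Gaussian shift with noise level $\sigma$ be known to lie in a compact convex subset of $l_2$, and let $k$ be the minimax squared-error risk in units of $\sigma^2$, rounded up. We show that the set lies within distance $C\sigma\sqrt k$ of $2^k$ translates of a single subspace of dimension at most $Ck$. The constant is absolute. No symmetry, quadratic convexity or regularity of the entropy is assumed. Consequently a truncated series estimate whose tail is picked from a list of $2^k$ vectors is within an absolute factor of minimax, and the minimax risk of every compact convex set is given, up to absolute factors, by an $n$-width formula.

With a list of only $2^m$ vectors, $0\le m\le k$, the factor lost is at most of order $k/(m+\log 2k)$. On the worst convex sets, no estimate made of $2^m$ affine pieces improves on this order. In particular, among compact convex sets of minimax risk at most $k\sigma^2$, the largest ratio of minimax affine risk to minimax risk is of order $k/\log 2k$.

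The proof rests on a converse to Maurey's lemma: the convex hull of a separated set gains entropy at the fastest possible rate, unless much of the set's Gaussian width is carried by a subspace of small dimension.

**Key Words and Phrases:** Convex parameter sets, truncated series estimates, Kolmogorov $n$-widths, metric dimension, piecewise affine estimates, Maurey's lemma, channel capacity.

## 1. Introduction

Donoho, Liu and MacGibbon (1988) studied the estimation of a Gaussian mean lying in a compact, orthosymmetric, quadratically convex set $\Theta$. They found that a truncated series estimate is within a factor 4.44 of minimax. The minimax risk is then essentially $\inf_n d_n^2+n\sigma^2$, where $d_n$ is the Kolmogorov $n$-width. They asked whether linear estimates are within a fixed factor of minimax on *all* compact convex sets, and showed by means of $l_p$-bodies with $p<2$ that they are not.

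Two questions remain. What takes the place of the $n$-width formula on a general convex set? And how far from linear does a good estimate have to be? The second is a quantitative form of the question of Sacks and Strawderman (1982) on improvements over linear minimax estimates. We answer both, up to absolute constants.

Write $k$ for the minimax risk divided by $\sigma^2$, rounded up. The theory of Le Cam (1973) and Birgé (1983) identifies $k$, up to constants, with a *metric* dimension: the local entropy of $\Theta$ at the scale $\sigma\sqrt k$. See Neykov (2023) for arbitrary bounded convex sets. That theory produces no subspace, and for general sets there is none to be found.

Our main result is that convexity supplies one. Every compact convex set lies within $C\sigma\sqrt k$ of $2^k$ parallel affine subspaces of dimension at most $Ck$. Thus the $n$-width formula holds for all compact convex sets and all noise levels, once the approximating subspace may be replaced by $2^n$ of its translates. The corresponding estimate keeps the data in finitely many coordinates, and in the others it uses the nearest member of a finite list. One basis serves for all noise levels.

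The list can be shortened at a price. With $2^m$ vectors, so that the nonlinear part of the estimate uses $m\le k$ bits, the ratio to the minimax risk is at most a constant times

$$\frac{k}{m+\log 2k}. \tag{1.1}$$

For each $k$ and $m$ there is a convex set on which this order cannot be improved, even by estimates whose $2^m$ affine pieces have unrelated slopes. So (1.1) describes the worst case over the whole range from linear estimation, $m=0$, to minimax estimation, $m=k$.

Earlier results of this kind restrict the shape of the set. Javanmard and Zhang (2012) treat truncation on symmetric polytopes, and Juditsky and Nemirovski (2018) treat linear estimates on intersections of ellipsoids and related sets. The estimate closest in form to ours is that of Zhang (2013), which is linear on a subspace and a nearest-point rule on its complement; it applies to linear images of $l_q$-balls, $q\le1$. All three lose logarithmic factors.

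On the entropy side, Yang and Barron (1999) show that *global* entropy determines the risk when it grows regularly. In general, passing from local to global entropy costs a factor $\log(\operatorname{diam}\Theta/\sigma\sqrt k)$, which is unbounded. Least squares on a global net is minimax up to a constant (Pathak and Zhivotovskiy, 2026), but the size of that net is not bounded in terms of $k$. Neykov (2025, Remark 2.3) identifies this gap as the obstacle to relating widths and risk. Our theorem shows that on a convex set the whole gap is due to a subspace of dimension $O(k)$.

There is also a parallel in convex geometry. Pisier (1989) and Paouris and Pathak (2026) show that a convex body in $\mathbf R^N$, suitably positioned, has covering numbers not much worse than those of an $l_1$-ball. Their bounds involve the ambient dimension $N$; ours involve only the statistical dimension $k$.

Our constants are large, in contrast to 4.44, and we make no claim that the subspace or the list can be computed efficiently. Sections 2–4 state the results and derive their statistical consequences. Sections 5–8 prove the main theorem.

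## 2. The Problem

We observe

$$y_i=\theta_i+\sigma z_i,\qquad i=1,2,\dots, \tag{2.1}$$

where the $z_i$ are i.i.d. $N(0,1)$, and $\theta$ lies in a compact convex set $\Theta\subset l_2$ with more than one point. The minimax risk is

$$R_N^*=R_N^*(\sigma;\Theta)=\inf_{\hat\theta}\sup_{\theta\in\Theta}E\|\hat\theta-\theta\|^2 .$$

The letters $c$ and $C$ denote positive absolute constants; those without subscripts may change from line to line. Projections are orthogonal. A *contraction* is a linear map of norm at most 1. For a random vector $X$ we put $\operatorname{Var}X=E\|X-EX\|^2$.

An estimate has *$2^m$ affine pieces* if there are affine maps $y\mapsto A_jy+c_j$, $1\le j\le2^m$, such that $\hat\theta(y)$ always equals one of them. The rule choosing the piece is arbitrary. Let $R_{L,m}^*$ be the minimax risk among such estimates. Thus $R_{L,0}^*$ is the minimax affine risk.

A very special case is the *recentred truncation estimate*

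$$\hat\theta=Py+\hat c. \tag{2.2}$$

Here $P$ projects onto a finite-dimensional subspace $V$. The vector $\hat c$ is the least squares choice from a fixed list of at most $2^m$ vectors in $V^\perp$; that is, it maximizes $2\langle y,c\rangle-\|c\|^2$. Let $R_{T,m}^*$ be the minimax risk among these estimates. Clearly

$$R_N^*\le R_{L,m}^*\le R_{T,m}^* .$$

The matching geometric quantity is

$$d(n,m)=\inf_{\dim V\le n}\ \inf_{c_1,\dots,c_{2^m}}\ \sup_{\theta\in\Theta}\ \min_j\ \operatorname{dist}(\theta,c_j+V).$$

Then $d(n,0)$ is the affine Kolmogorov width and $d(0,m)$ is an entropy number. Temlyakov (1998) studied widths defined by finitely many unrelated subspaces. Here they must be parallel.

**Proposition 1.** *For all integers $n,m\ge0$,*

$$R_{T,m}^*\le n\sigma^2+2\,d(n,m)^2+32\,m\sigma^2. \tag{2.3}$$

The proof is routine and is given in the appendix. Our main theorem goes in the other direction, from risk to geometry.

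**Theorem 2.** *Let $\Theta\subset l_2$ be compact and convex, and let $k$ be a positive integer with $R_N^*(\sigma;\Theta)\le k\sigma^2$. Then for every integer $1\le m\le k$,*

$$d\Big(\frac{Ck^2}{m},\,m\Big)\le\frac{C\sigma k}{\sqrt m}. \tag{2.4}$$

*In particular, $\Theta$ lies within $C\sigma\sqrt k$ of $2^k$ translates of a subspace of dimension at most $Ck$.*

One degenerate case can be set aside now. Let $D$ be the diameter of $\Theta$ and $\tau=\min(D/2,\sigma)$. Testing between two points of $\Theta$ at distance $2\tau$ gives $R_N^*\ge\tau^2\Phi(-1)\ge\tau^2/7$, where $\Phi$ is the normal distribution function. Hence

$$R_N^*<\sigma^2/7\quad\text{implies}\quad D^2\le28R_N^*. \tag{2.5}$$

In that case a constant estimate is within a factor 28 of minimax. In every other case, $k=\lceil R_N^*/\sigma^2\rceil$ satisfies $k\sigma^2\le7R_N^*$.

## 3. Widths of General Convex Sets

Put $\delta_n=d(n,n)$.

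**Theorem 3.** *For every compact convex $\Theta\subset l_2$ and every $\sigma>0$,*

$$c\,\inf_{n\ge0}\,(\delta_n^2+n\sigma^2)\ \le\ R_N^*(\sigma;\Theta)\ \le\ 33\,\inf_{n\ge0}\,(\delta_n^2+n\sigma^2). \tag{3.1}$$

**Proof.** The upper bound is (2.3) with $m=n$. For the lower bound, take $n=0$ in case (2.5). Otherwise apply Theorem 2 with $m=k=\lceil R_N^*/\sigma^2\rceil$, and take $n=\lceil Ck\rceil$. □

**Corollary.** *Every compact convex $\Theta\subset l_2$ has an orthonormal sequence $(\phi_i)$, not depending on $\sigma$, with the following property. For each $\sigma$, with $k=\lceil R_N^*/\sigma^2\rceil$, some estimate (2.2) has maximum risk at most $CR_N^*$, where $V$ is spanned by an initial segment of at most $Ck$ of the $\phi_i$ and the list has at most $4^k$ vectors.*

**Proof.** For $j\ge0$ let $\sigma_j$ be the infimum of the noise levels at which $R_N^*\le2^j\sigma^2$. If $\sigma_j>0$, choose such a level in $[\sigma_j,2\sigma_j]$, and let $V_j$ be given by Theorem 2 with $k=m=2^j$.

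If $\sigma_j=0$, let $V_j$ be the span of $\Theta-\Theta$. It has dimension at most $7\cdot2^j$. Indeed, a convex set of dimension $n$ contains an $n$-dimensional cube, whose minimax risk is at least $n\sigma^2/7$ for all small $\sigma$.

Orthonormalize bases of $V_0,V_1,\dots$ in order. Given $\sigma$, take the least $j$ with $2^j\ge k$. Then $\sigma_j\le\sigma$, and $V_0+\dots+V_j$ has dimension at most $Ck$. Use this subspace in the proof of Proposition 1, or use a constant estimate in case (2.5). □

**Remarks.**

1. Both parts of $\delta_n$ are needed. For a Euclidean ball of fixed dimension and large radius, entropy numbers alone overstate the risk by an unbounded factor. For $l_1$-balls, Kolmogorov widths alone do so.

2. Convexity cannot be dropped. Let $\Theta$ consist of $M$ orthogonal vectors of length $\rho$. As $\rho\to\infty$, the minimax risk tends to zero. But $\delta_n\ge\rho/\sqrt M$ whenever $n+2^n<M$, so the infimum in (3.1) is eventually at least $c\sigma^2\log M$.

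3. Theorem 2 converts inequalities for global entropy into inequalities for risk. For example, a symmetric convex body in $\mathbf R^N$ with type 2 constant $T_2$ satisfies Carl's inequality $d(n,0)\le CT_2\,d(0,n)$; see Neykov (2025, (1.7)). Projection does not increase $T_2$. Applying the inequality to the projection of $\Theta$ on $V^\perp$ gives $R_{T,0}^*\le CT_2^2R_N^*$, as conjectured in Remark 2.3 of that paper.

## 4. The Value of Nonlinearity

Let $\mathcal K_k$ be the family of compact convex sets in $l_2$ with $0<R_N^*(\sigma;\Theta)\le k\sigma^2$.

**Theorem 4.** *For all integers $k\ge1$ and $0\le m\le k$,*

$$\frac{c\,k}{m+\log 2k}\ \le\ \sup_{\mathcal K_k}\frac{R_{L,m}^*}{R_N^*}\ \le\ \sup_{\mathcal K_k}\frac{R_{T,m}^*}{R_N^*}\ \le\ \frac{C\,k}{m+\log 2k}. \tag{4.1}$$

*The lower bound holds already for finite-dimensional orthosymmetric sets.*

In the worst case, then, the first $\log k$ bits of nonlinearity are worth only a constant factor. After that, the ratio falls in inverse proportion to the number of bits. Allowing the pieces to have different slopes does not change this order.

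**Proof.** We prove the upper bound here and the lower bound in the appendix. We may exclude case (2.5). Put $k'=\lceil R_N^*/\sigma^2\rceil\le k$ and $m'=\min(m,k')$. If $m'\ge1$, then (2.3) and (2.4) give

$$R_{T,m}^*\le C\sigma^2k'^2/m'.$$

Next apply Theorem 2 with $\lfloor\log_22k'\rfloor$ in place of $m$. There are at most $2k'$ translates, and we adjoin their centres to the subspace. This gives

$$R_{T,m}^*\le R_{T,0}^*\le C\sigma^2k'^2/\log 2k'.$$

Since $k'\sigma^2\le7R_N^*$, the two bounds together yield

$$\frac{R_{T,m}^*}{R_N^*}\le C\Big(1+\frac{k'}{m+\log 2k'}\Big)\le\frac{Ck}{m+\log 2k}.\qquad\square$$

## 5. Local Entropy

We now begin the proof of Theorem 2. By scaling, take $\sigma=1$.

A set is *$s$-separated* if its points are at mutual distances greater than $s$. For a compact convex set $K$, let $M(K,s)$ be the largest size of an $s$-separated subset. Let $h(K,s)$ be the logarithm of the largest size of an $s$-separated subset of diameter at most $4s$.

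Shrinking such a subset towards one of its points shows that $h(K,s)$ is nonincreasing in $s$. Moreover, for $i\ge1$,

$$\text{an $s$-separated subset of $K$ of diameter at most $2^{i+1}s$ has at most $e^{\,i\,h(K,s)}$ points.} \tag{5.1}$$

For $i=1$ this is the definition. For $i>1$, cover the subset by at most $e^{h(K,s)}$ balls of radius $2^{i-1}s$ and use induction. In the same way $M(K,s)\le M(K,2s)e^{h(K,s)}$, so that

$$\log M(K,s)\le\sum_{i\ge0}h(K,2^is). \tag{5.2}$$

The next lemma is the standard link between local entropy and risk. A proof is included in the appendix.

**Lemma 5.** *Let $K$ be compact and convex.*

*(a) If $k\ge1$ and $R_N^*(1;K)\le k$, then $h(K,3\sqrt k)\le146k$.*

*(b) If $s\ge1$ and $h(K,s)\le s^2$, then $R_N^*(1;K)\le Cs^2$.*

We shall deform $\Theta$ by contractions. A contraction can bring distant points together, so it is not obvious that it keeps the local entropy small. The argument below adapts the usual fibre count for sumsets in a quotient group; see Tao and Vu (2006) for such arguments.

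**Lemma 6.** *If $\Theta$ is compact and convex and $T$ is a contraction, then $h(T\Theta,51s)\le5h(\Theta,s)$.*

**Proof.** Put $\eta=17s$. We choose three subsets of $\Theta$.

Let $A_1$ contain one preimage of each point of a maximal $\eta$-separated subset of $T\Theta$. Let $A_2$ contain one preimage of each point of a set attaining $h(T\Theta,3\eta)$. Thus $TA_2$ is $3\eta$-separated, with diameter at most $12\eta$. Every point of $T\Theta$ is within $\eta$ of $TA_1$. So by the pigeonhole principle there is an $\eta$-separated $A_3\subset\Theta$ with

$$\operatorname{diam}TA_3\le2\eta,\qquad |A_1||A_3|\ge M(\Theta,\eta).$$

Consider two of the points $15a_1+a_2+a_3$, with $a_i\in A_i$. If they differ in $a_1$, their images under $T$ are more than $15\eta-12\eta-2\eta=\eta$ apart. If they agree in $a_1$ and differ in $a_2$, their images are more than $3\eta-2\eta=\eta$ apart. If they differ only in $a_3$, the points themselves are more than $\eta$ apart.

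Dividing by 17, we obtain an $s$-separated subset of $\Theta$. Hence, by (5.1),

$$|A_2|\,M(\Theta,\eta)\le M(\Theta,s)\le M(\Theta,\eta)\,e^{5h(\Theta,s)}.\qquad\square$$

Combining the two lemmas gives the following. If $R_N^*(1;\Theta)\le k$ and $s_0=153\sqrt k$, then for every contraction $T$,

$$h(T\Theta,s_0)\le730k,\qquad R_N^*(1;T\Theta)\le C_1k. \tag{5.3}$$

## 6. Convex Hulls of Separated Sets

In this section and the next we work in $\mathbf R^N$. Let $G$ denote a standard normal vector, and let $w(S)=E\max_{\theta\in S}\langle G,\theta\rangle$ be the Gaussian width of a finite set $S$.

We use two standard inequalities. Sudakov's inequality (Ledoux and Talagrand, 1991, Chapter 3) states that an $r$-separated set has

$$w(S)\ge c_0\,r\sqrt{\log|S|}, \tag{6.1}$$

where we may take $c_0\le1$. Next, a law with mean $\mu$ has relative entropy at least $\|\mu\|^2/2$ from the standard normal law. So for any random element $U$ and vector function $f$,

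$$E\|E(G\mid U)\|^2\le2I(G;U),\qquad E\langle G,f(U)\rangle\le\big(2I(G;U)\,E\|f(U)\|^2\big)^{1/2}. \tag{6.2}$$

Here $I(\cdot\,;\cdot)$ is mutual information. If $U$ is discrete, $I(G;U)$ is at most the entropy $H(U)$.

Suppose $S$ has $e^h$ points and diameter of order $r$. Maurey's lemma (Pisier, 1981) says that its convex hull has entropy at most $\ell h$ at scale of order $r/\sqrt\ell$. We show that a separated set attains this bound, unless a subspace of dimension about $\ell h$ carries a fixed fraction of its Gaussian width.

The first step uses a Brownian motion whose covariance is adjusted as it runs, in the manner of the stochastic localization of Eldan (2013).

**Lemma 7.** *Let $S\subset\mathbf R^N$ be finite, with $w=w(S)>0$, and let $n\ge1$ be an integer. Suppose $w(PS)\le w/3$ for every projection $P$ of rank at most $n$. Then there is a random point $X$ of $\operatorname{conv}S$, jointly distributed with a standard normal $G$, such that*

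$$E\langle G,X\rangle\ge w/6,\qquad \operatorname{Var}X\le w^2/(4n). \tag{6.3}$$

**Proof.** Let $F(x)\in S$ be a measurable maximizer of $\langle x,\theta\rangle$ over $S$. Almost everywhere, $F$ is the gradient of a convex function. For positive definite $\Sigma$ put

$$a(x,\Sigma)=EF(x+\Sigma^{1/2}G),\qquad \Lambda(x,\Sigma)=\nabla_xa(x,\Sigma).$$

Then $a\in\operatorname{conv}S$, and $\Lambda$ is symmetric and positive semidefinite. Gaussian integration by parts gives $\operatorname{tr}\Lambda(0,\mathrm{Id})=w$.

We first bound the large eigenvalues of $\Lambda$. Fix $x$ and $\Sigma\succeq\mathrm{Id}/2$, and put

$$\tilde F(g)=EF\big(x+g/\sqrt2+(\Sigma-\mathrm{Id}/2)^{1/2}G\big)\in\operatorname{conv}S.$$

Since $a(x+v,\Sigma)=E\tilde F(G+\sqrt2\,v)$, we have $\Lambda=\sqrt2\,E\tilde F(G)G^{\mathsf T}$. For $P$ of rank at most $n$, therefore,

$$\operatorname{tr}P\Lambda=\sqrt2\,E\langle G,P\tilde F(G)\rangle\le\sqrt2\,w(PS)\le w/2 .$$

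So the $n$ largest eigenvalues of $\Lambda$ sum to at most $w/2$, and all the others are at most $b=w/(2n)$.

Put $\Gamma=b\,(b\,\mathrm{Id}+\Lambda)^{-1}$. An eigenvalue $\mu$ of $\Lambda$ corresponds to the eigenvalue $b\mu/(b+\mu)$ of $\Lambda\Gamma$. This is at most $\min(b,\mu)$, and it is at least $\mu/2$ when $\mu\le b$. Hence

$$\operatorname{tr}\Lambda\Gamma\ge\tfrac12\big(\operatorname{tr}\Lambda-\tfrac w2\big),\qquad \|\Lambda\Gamma\|_{HS}^2\le b\operatorname{tr}\Lambda. \tag{6.4}$$

Let $B_t$ be a standard Brownian motion in $\mathbf R^N$. For $0\le t\le1/2$, solve

$$dx_t=\Gamma(x_t,\Sigma_t)\,dB_t,\qquad d\Sigma_t=-\Gamma(x_t,\Sigma_t)^2\,dt,\qquad x_0=0,\quad\Sigma_0=\mathrm{Id}.$$

Since $F$ is bounded, $a$ and $\Lambda$ have bounded derivatives of every order on $\{\Sigma\succeq\mathrm{Id}/4\}$. Since $0\preceq\Gamma\preceq\mathrm{Id}$, we have $\Sigma_t\succeq\mathrm{Id}/2$. So the solution exists on the whole interval.

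Both $a$ and $\Lambda$ satisfy the heat equation $\partial_\Sigma=\frac12\nabla_x^2$, so the drift terms in Itô's formula cancel. Thus $\Lambda_t=\Lambda(x_t,\Sigma_t)$ is a bounded martingale, with $E\operatorname{tr}\Lambda_t=w$. Likewise $a_t=a(x_t,\Sigma_t)$ satisfies $da_t=\Lambda_t\Gamma_t\,dB_t$.

Take $X=a_{1/2}$ and $G=\sqrt2B_{1/2}$. By the Itô isometry and (6.4),

$$E\langle G,X\rangle=\sqrt2\int_0^{1/2}E\operatorname{tr}\Lambda_t\Gamma_t\,dt\ge\frac{\sqrt2\,w}{8}\ge\frac w6,$$

$$\operatorname{Var}X=\int_0^{1/2}E\|\Lambda_t\Gamma_t\|_{HS}^2\,dt\le\frac{bw}{2}=\frac{w^2}{4n}.\qquad\square$$

Put $\beta=c_0/17$.

**Theorem 8.** *Let $K\subset\mathbf R^N$ be compact and convex. Let $S\subset K$ be $r$-separated, of diameter at most $4r$, with $e^h\ge2$ points. For each integer $\ell\ge1$, at least one of the following holds:*

*(i) $w(PS)\ge c_0r\sqrt h/3$ for some projection $P$ of rank at most $2\ell h$;*

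*(ii) $h(K,\beta r/\sqrt\ell\,)\ge c\,\ell h$.*

**Proof.** Translate so that $0\in S$. By (6.1) and (6.2), $w=w(S)$ satisfies

$$c_0r\sqrt h\le w\le4r\sqrt{2h}.$$

Suppose (i) fails. Then Lemma 7 applies with $n=\lceil\ell h\rceil\le2\ell h$. It gives $X$ with $E\langle G,X\rangle\ge w/6$ and $\operatorname{Var}X\le8r^2/\ell$.

Given $(G,X)$, draw $\ell$ independent points of $S$, each with mean $X$, and let $X'$ be their average. Then $X'$ takes at most $e^{\ell h}$ values, and

$$E\langle G,X'\rangle\ge w/6,\qquad \operatorname{Var}X'\le24r^2/\ell .$$

Put $s=\beta r/\sqrt\ell$. Fix a maximal $s$-separated subset of $K$, and let $Q$ be its point nearest to $X'$. By (6.2) with $U=X'$,

$$E\langle G,X'-Q\rangle\le s\sqrt{2\ell h}=\beta r\sqrt{2h}\le w/12 .$$

So $E\langle G,Q-EX\rangle\ge c_0r\sqrt h/12$, while $E\|Q-EX\|^2\le36r^2/\ell$. A second use of (6.2), now with $U=Q$, yields

$$H(Q)\ge c\,\ell h. \tag{6.5}$$

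It remains to bound $H(Q)$ by local entropy. Let $J$ be the least $i\ge1$ with $\|Q-EX\|\le2^is$. Then

$$EJ\le1+E\|Q-EX\|/s\le1+6/\beta .$$

Comparison with the probabilities $2^{-i}$ gives $H(J)\le EJ\cdot\log2$. By (5.1), $H(Q\mid J)\le EJ\cdot h(K,s)$. Also $h(K,s)\ge h(K,r)\ge\log2$. Thus $H(Q)\le C\,h(K,s)$, and (6.5) gives (ii). □

## 7. Choosing the Subspace

We obtain the subspace from a variational problem. We contract $\Theta$ so as to reduce the information it can send through Gaussian noise, paying a price for the volume lost. The directions worth contracting will form $V$.

The construction is related to the extremal positions of convex geometry, such as that of Bobkov (2011). Minimizing a penalized entropy and then testing the minimizer against sums is also the strategy of Gowers, Green, Manners and Tao (2025).

For a bounded random vector $X$ and an independent standard normal $Z$, write $I(X)=I(X;X+Z)$. Recall that $I(X)\le\frac12\operatorname{Var}X$. The *capacity* $\operatorname{Cap}(K)$ is the supremum of $I(X)$ over random points $X$ of $K$. We need two facts.

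First, if $X$ and $W$ are independent and $D$ is a contraction, then

$$I(X+W)\ge I(DX)+I(W)-I(DW). \tag{7.1}$$

Indeed, the chain rule gives $I(X+W)=I(X;X+W+Z)+I(W)$. One can simulate $DX+DW+Z$ from $X+W+Z$, by applying $D$ and adding independent normal noise. Therefore

$$I(X;X+W+Z)\ge I(X;DX+DW+Z)=I(DX+DW)-I(DW).$$

Finally $I(DX+DW)\ge I(DX)$, again by the chain rule.

Second, let $P$ be a projection and put $D_u=\mathrm{Id}-P+uP$ for $0<u\le1$. The identity of Guo, Shamai and Verdú (2005) states that the derivative of $I(\sqrt t\,X)$ in $t$ is half the Bayes risk for estimating $X$ from $\sqrt t\,X+Z$. Applied conditionally on $(\mathrm{Id}-P)(X+Z)$, it gives

$$I(X)-I(D_vX)=\int_v^1u\,E\big\|P\big(X-E(X\mid D_uX+Z)\big)\big\|^2\,du. \tag{7.2}$$

**Lemma 9.** *Let $\Theta\subset\mathbf R^N$ be compact and convex, with $R_N^*(1;\Theta)\le k$ and $k\ge1$. Let $\gamma>0$. There are a contraction $T$ and a subspace $V$, containing the range of $\mathrm{Id}-T$, with*

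$$\dim V\le C_1k/\gamma, \tag{7.3}$$

*such that the following holds. For every random point $W$ of $T\Theta$, every projection $P$ and every $0<\lambda\le1/2$,*

$$\tfrac38\,\lambda^2\,E\big\|P\big(W-E(W\mid\lambda W+Z)\big)\big\|^2\le\gamma\operatorname{rank}P+2C_1\lambda k. \tag{7.4}$$

**Proof.** Suppose $X$ takes values in the image of $\Theta$ under a contraction. Then so does $D_uX$, and by (5.3) the Bayes risk for estimating $D_uX$ is at most $C_1k$. The integrand in (7.2) is therefore at most $C_1k/u$, and

$$I(X)-I(D_vX)\le C_1k\log(1/v). \tag{7.5}$$

Let $T$ minimize

$$\Psi(T)=\operatorname{Cap}(T\Theta)+\gamma\log\frac1{|\det T|}$$

over invertible contractions. A minimizer exists. The first term is nonnegative and lower semicontinuous, being a supremum of mutual informations. The second is continuous and tends to infinity as $T$ becomes singular.

Both terms are unchanged if $T$ is replaced by $(T^{\mathsf T}T)^{1/2}$, so we may take $T$ symmetric and positive definite. Let $V$ be the span of its eigenvectors with eigenvalue less than 1.

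To prove (7.3), let $P$ be the projection on $V$. For $v<1$ close to 1, $T'=D_v^{-1}T$ is still a contraction. The inequality $\Psi(T')\ge\Psi(T)$ and (7.5) give

$$\gamma\,\dim V\,\log(1/v)\le\operatorname{Cap}(T'\Theta)-\operatorname{Cap}(D_vT'\Theta)\le C_1k\log(1/v).$$

To prove (7.4), let $P$ be any projection, and put $K=T\Theta$ and $D=D_{1/2}$. Let $X$ be a random point of $K$ independent of $W$. By convexity, $(1-\lambda)X+\lambda W$ lies in $K$. By (7.1), and by (7.5) applied with the identity projection,

$$\begin{aligned}\operatorname{Cap}(K)&\ge I\big((1-\lambda)DX\big)+I(\lambda W)-I(\lambda DW)\\&\ge I(DX)-2C_1\lambda k+I(\lambda W)-I(\lambda DW).\end{aligned}$$

Take the supremum over $X$. Since $\Psi(DT)\ge\Psi(T)$, we have $\operatorname{Cap}(K)-\operatorname{Cap}(DK)\le\gamma\operatorname{rank}P$. It follows that

$$I(\lambda W)-I(\lambda DW)\le\gamma\operatorname{rank}P+2C_1\lambda k .$$

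Now apply (7.2) to $\lambda W$. The observation $\lambda D_uW+Z$ is less informative than $\lambda W+Z$, and $\int_{1/2}^1u\,du=3/8$. This gives (7.4). □

## 8. Proof of the Main Theorem

First replace $\Theta$ by the convex hull of a finite subset that comes within $\sqrt k$ of every point of $\Theta$. This does not increase the minimax risk. It changes the final distance by at most $\sqrt k\le k/\sqrt m$. So we may assume $\Theta\subset\mathbf R^N$.

Let $L$ be a positive integer, to be chosen below. Put

$$c_1=\frac{c_0^4}{192\cdot96^2},\qquad\gamma=\frac{c_1}{4L}.$$

Take $T$ and $V$ from Lemma 9, and define

$$K=T\Theta,\qquad\varphi(r)=r\sqrt{h(K,r)} .$$

By (5.3), $\varphi(r)\le r\sqrt{730k}$ for $r\ge s_0=153\sqrt k$. We now show that $\varphi$ grows much more slowly than this. None of the constants below depends on $L$.

**Lemma 10.** *There is $C_2\ge1$ such that, for $r\ge s_0$ and every integer $1\le\ell\le L$,*

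$$\varphi(r)\le C_2\max\big\{k,\ \varphi(\beta r/\sqrt\ell\,)\big\}. \tag{8.1}$$

**Proof.** We may assume $h=h(K,r)>0$. Let $S$ attain $h(K,r)$, and apply Theorem 8. Alternative (ii) gives $\varphi(\beta r/\sqrt\ell\,)\ge c\,\varphi(r)$, and we are done. We show that alternative (i) forces $\varphi(r)\le Ck$.

Let $P$ be the projection in (i), and let $W\in S$ maximize $\langle G,P\theta\rangle$. With $Z$ independent of $G$, put

$$\lambda=\frac{c_0\sqrt h}{96\,r},\qquad Y=\lambda W+Z,\qquad\hat W=E(W\mid Y).$$

Since $h\le730k$ and $r\ge s_0$, we have $\lambda\le1/2$.

Fix $\theta_0\in S$. Both $W$ and $\hat W$ are within $4r$ of $\theta_0$, and $I(G;Y)\le I(\lambda W)\le8\lambda^2r^2$. By (6.2),

$$E\langle G,P\hat W\rangle=E\langle G,P(\hat W-\theta_0)\rangle\le16\lambda r^2=c_0r\sqrt h/6 .$$

On the other hand, $E\langle G,PW\rangle=w(PS)\ge c_0r\sqrt h/3$. The vectors $G$ and $Y$ are conditionally independent given $W$, and $H(W)\le h$. So (6.2) gives

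$$\frac{c_0r\sqrt h}{6}\le E\big\langle E(G\mid W),P(W-\hat W)\big\rangle\le\big(2h\,E\|P(W-\hat W)\|^2\big)^{1/2}.$$

Thus $E\|P(W-\hat W)\|^2\ge c_0^2r^2/72$. Substituting in (7.4), we find

$$c_1h\le2\gamma\ell h+2C_1\lambda k\le\frac{c_1h}{2}+\frac{Ck\sqrt h}{r}.$$

Hence $r\sqrt h\le Ck$. □

**Proof of Theorem 2.** Put $q=\sqrt L/\beta$ and $r_1=qs_0$. We claim first that, for some $C_3\ge1$,

$$\varphi(r)\le C_3k\qquad\text{for }s_0\le r\le r_1. \tag{8.2}$$

For $r\le s_0/\beta$ this follows from (5.3). For $s_0/\beta<r\le r_1$, use (8.1) with $\ell=\lfloor(\beta r/s_0)^2\rfloor\le L$. Then $\beta r/\sqrt\ell$ lies in $[s_0,\sqrt2s_0]$, where (5.3) applies again.

Now use (8.1) repeatedly with $\ell=L$. By induction on $j\ge1$,

$$\varphi(r)\le C_3C_2^{\,j}k\qquad\text{for }q^{j-1}r_1<r\le q^jr_1 .$$

Suppose $L\ge C_2^4$, so that $q\ge C_2^2$. Then $\varphi(r)\le C_2C_3k\,(r/r_1)^{1/2}$ for all $r\ge r_1$. Equivalently,

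$$h(K,r)\le\frac{Ck^2}{r\,r_1},\qquad r\ge r_1 .$$

The series (5.2) is therefore dominated by a geometric series, and

$$\log M(K,r_1)\le\frac{Ck^2}{r_1^2}\le\frac{C_4k}{L}.$$

Choose $L=\lceil C_5k/m\rceil$, with $C_5=\max(C_2^4,C_4/\log2)$. Then $K$ is covered by $2^m$ balls of radius $r_1\le Ck/\sqrt m$. By (7.3), $\dim V\le CkL\le Ck^2/m$.

Finally, $\theta-T\theta\in V$ for every $\theta$, so $\Theta\subset K+V$. This proves (2.4). □

The theorem has a form that makes no reference to estimation.

**Corollary.** *Let $\Theta\subset l_2$ be compact and convex, and suppose that $h(\Theta,s)\le k$ for one scale $s$ and a positive integer $k$. Then for every integer $1\le m\le k$,*

$$d(Ck^2/m,\,m)\le Cs\sqrt{k/m}.$$

**Proof.** Rescale so that $s=\sqrt k$. Lemma 5(b) gives $R_N^*(1;\Theta)\le Ck$, and Theorem 2 applies. □

## 9. Appendix

**Proof of Proposition 1.** Let $\dim V\le n$, and suppose $\Theta$ is within distance $d$ of the union of $2^m$ translates $c_j+V$, with $c_j\in V^\perp$. Put $\theta'=\theta-P\theta$, and let $c^*$ be a member of the list within $d$ of $\theta'$.

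Let $\xi$ be the maximum of zero and of the standard normal variables $\langle z,c_j-c^*\rangle/\|c_j-c^*\|$, for $c_j\ne c^*$. With $\Delta=\|\hat c-\theta'\|$, the definition of $\hat c$ gives

$$\Delta^2\le d^2+2\sigma\langle z,\hat c-c^*\rangle\le d^2+2\sigma\xi(\Delta+d).$$

Hence $\Delta\le d+2\sigma\xi$. If $m=0$, then $\xi=0$. Otherwise

$$E\xi^2\le\int_0^\infty\min(1,2^me^{-u/2})\,du=2m\log2+2\le4m .$$

The risk of (2.2) is $\sigma^2\dim V+E\Delta^2\le n\sigma^2+2d^2+32m\sigma^2$. Let $d$ decrease to $d(n,m)$. □

**Proof of Lemma 5.** (a) Let $S$ be $3\sqrt k$-separated, of diameter at most $12\sqrt k$, and let $\theta$ be uniform on $S$. Then $I(\theta;y)\le72k$. An estimate with maximum risk at most $9k/8$ falls within $\frac32\sqrt k$ of $\theta$ with probability at least $1/2$, and it then identifies $\theta$. Fano's inequality gives $\frac12\log|S|\le72k+\log2$.

(b) Use least squares over a maximal $s$-separated subset of $K$. Let $\theta_0$ be a point of this subset within $s$ of $\theta$. A point $\theta'$ at distance $d\ge2s$ from $\theta$ can be chosen only if

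$$2\langle z,\theta'-\theta_0\rangle\ge d^2-s^2\ge3d^2/4 .$$

As $\|\theta'-\theta_0\|\le3d/2$, this has probability at most $e^{-d^2/32}$. By (5.1), for $i\ge1$,

$$\Pr\{2^is\le\|\hat\theta-\theta\|<2^{i+1}s\}\le\exp\{s^2(i+1-4^i/32)\}.$$

The exponent is negative for $i\ge5$. Since $s\ge1$, summing over $i\ge5$ bounds the risk by $Cs^2$. □

**Proof of the lower bound in Theorem 4.** Take $\sigma=1$. The example is a block version of the $l_1$-ball, whose linear and nonlinear risks were compared by Donoho and Johnstone (1994). Put

$$B=24k^22^m,\qquad\rho=\frac{k}{\sqrt{m+1}+\sqrt{2\log B}} .$$

Then $\rho\le k$, and $\rho^2$ is of order $k^2/(m+\log 2k)$.

If $\rho<3\sqrt{m+1}$, then $k\le C(m+\log 2k)$. The lower bound in (4.1) is then trivial, since the ratio is at least 1 for any set, for instance the segment $[-1,1]$. So assume $\rho\ge3\sqrt{m+1}$.

Let $\theta=(\theta_1,\dots,\theta_B)$ consist of $B$ blocks in $\mathbf R^{m+1}$, and put

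$$\Theta=\Big\{\theta:\sum_b\|\theta_b\|\le\rho\Big\}.$$

The least squares estimate over $\Theta$ satisfies $\|\hat\theta-\theta\|^2\le\langle z,\hat\theta-\theta\rangle$. By Gaussian concentration,

$$R_N^*\le\rho\,E\max_b\|z_b\|\le\rho\big(\sqrt{m+1}+\sqrt{2\log B}\big)=k .$$

It suffices to show that $R_{L,m}^*\ge\rho^2/200$.

Suppose an estimate with pieces $A_jy+c_j$, $j\le2^m$, has maximum risk at most $\rho^2/200$. Its error is at most $\rho/10$ with probability at least $1/2$. So each $\theta\in\Theta$ has an index $j=j(\theta)$ for which

$$E_\theta=\{z:\|A_j(\theta+z)+c_j-\theta\|\le\rho/10\}$$

has probability at least $2^{-m-1}$.

By a comparison of volumes, the ball of radius $\rho$ in block $b$ contains $2^{m+1}$ points that are $\rho/2$-separated. Two of them, $\theta$ and $\theta'$, have the same index $j$. Put $u_b=\theta-\theta'$, so that $\rho/2\le\|u_b\|\le2\rho$.

Two sets of standard normal probability at least $p$ are at distance at most $\sqrt{8\log(1/p)}$, by Gaussian concentration. So there are $z\in E_\theta$ and $z'\in E_{\theta'}$ with $\|z-z'\|\le3\sqrt{m+1}\le\rho$. Then $x_b=u_b+z-z'$ satisfies

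$$\|x_b\|\le3\rho,\qquad\|A_jx_b-u_b\|\le\rho/5. \tag{9.1}$$

Some one index $j$ arises in this way for at least $24k^2$ blocks. Let $U$ be the span of the left singular vectors of $A_j$ with singular value greater than $1/20$, and let $n=\dim U$. For each of these blocks, (9.1) gives

$$\operatorname{dist}(u_b,U)\le\frac\rho5+\frac{3\rho}{20}\le0.7\,\|u_b\| .$$

The $u_b$ are orthogonal, and each has more than half of its squared length in $U$. Hence $n\ge12k^2$.

Now take any $\theta$ with index $j$. Anderson's inequality and the identity $Ee^{-3\chi_n^2/2}=2^{-n}$ give

$$\Pr(E_\theta)\le\Pr\{\|A_jz\|\le\rho/10\}\le\Pr\{\chi_n^2\le4\rho^2\}\le e^{6k^2}2^{-12k^2}\le2^{-3k^2}.$$

Since $m\le k$, this is less than $2^{-m-1}$, a contradiction. □
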